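# Dynamic Pricing with Limited Price Changes under Arbitrary Time Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who may change price only a few times learns by comparing sales before and after each change, and time effects confound these comparisons. We study the model of Cheung, Simchi-Levi and Wang (2017) on a finite price list, with demand multiplied by an unobserved traffic sequence. The sequence is exogenous, takes values in $[1,\Lambda]$, and is otherwise arbitrary. Suppose there are finitely many demand hypotheses, with unique optimal prices and distinct sales ratios between those prices. We give a policy with $m$ randomly timed changes whose regret is $T^{2/3}$ for $m=2$ and $T^{1/(m-1)}$ for $m\ge3$, up to polylogarithmic factors when $\Lambda$ is fixed. For large $\Lambda$, no policy improves these exponents by more than $O(m/\log\Lambda)$. They are therefore the exact minimax exponents when $\Lambda\to\infty$ and $\Lambda=T^{o(1)}$. For fixed $\Lambda$, we also show that $O(\log\log T)$ changes give polylogarithmic regret for any demand class with known positive bounds and a known revenue margin. This order is necessary whenever the optimal price is in doubt and $\Lambda$ exceeds a constant.

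*Key words:* dynamic pricing, limited price changes, time effects, confounding, switching constraints

## 1. Introduction

When Groupon tested a pricing policy with one price change per deal, revenue rose by 21.7% overall but fell in one product category. Reporting the experiment, Cheung, Simchi-Levi and Wang (2017) suggested that weekend and holiday effects had survived their preprocessing of the data. The difficulty is built into pricing with few changes. Two prices are never offered side by side, so any difference in sales could be caused by the price or by the number of customers who happened to come.

Their theory assumes that demand is stationary. Under that assumption, $m$ changes give regret $\Theta(\log^{(m)}T)$, the $m$-fold iterated logarithm, for a finite set of demand hypotheses with discriminative optimal prices. This paper asks whether a few price changes can still capture most of the clairvoyant revenue when nothing is known about the time effect except its range.

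We let mean demand in period $t$ at price $p$ be $\lambda_t d(p)$. The *traffic* $\lambda_t\in[1,\Lambda]$ is unobserved and does not respond to the seller's actions. It need not be smooth, periodic or stationary. Prices come from a finite list, each demand function has a unique optimal price, and this price is not the same for all of them.

Once $\Lambda$ exceeds a constant, one price change leaves the regret linear in $T$. So does any fixed number of changes on predetermined dates. We show that randomly timed changes do far better, and we obtain two main results.

First, we find the value of $m$ price changes. Define

$$\alpha_2=\tfrac23,\qquad \alpha_m=\frac1{m-1}\quad(m\ge3).$$

For finitely many hypotheses that predict different sales ratios between optimal prices, we give a policy with regret $T^{\alpha_m}$, up to a polylogarithmic factor for fixed $\Lambda$ (Theorem 1). The exponent depends neither on the size of the time effect nor on the number of hypotheses. For large $\Lambda$, every policy has regret at least of order $T^{\alpha_m-O(m/\log\Lambda)}$ (Theorem 2). Thus, when $\Lambda\to\infty$ and $\Lambda=T^{o(1)}$, the minimax regret is as follows, up to factors $T^{o(1)}$.

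| Price changes | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Regret | $T$ | $T^{2/3}$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ |

Second, we find how many changes give polylogarithmic regret. The table suggests $\log T/\log\log T$. For fixed, sufficiently large $\Lambda$, the answer is exponentially smaller, namely $\Theta(\log\log T)$ (Theorems 3 and 4). The seller saves changes by waiting for a lull in sales and running her test inside it. This policy does not need a finite hypothesis set. It needs known positive bounds on mean demand, and one price that beats the others by a known margin in every period.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the results, and Section 5 concludes. Lemmas are proved in the appendix.

## 2. Related Literature

Learning with few price changes in a stationary market is studied by Broder (2011), Cheung et al. (2017) and Chen and Chao (2019). Simchi-Levi and Xu (2023) solve the corresponding bandit problem. From Cheung et al. we take the principle that a phase may last longer when its price is less likely to be wrong, and the use of a change of measure to show that this is tight. Models of pricing in a changing market, such as den Boer (2015) and Keskin and Zeevi (2017), restrict how the market moves and leave price changes unrestricted.

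An arbitrary baseline common to all actions appears in semiparametric bandits (Krishnamurthy et al. 2018) and in stochastically constrained adversarial bandits. For the latter with switching costs, Amir et al. (2022) improve on Rouyer et al. (2021) and obtain $O(\log T)$ regret with $O(\log T)$ expected switches at a fixed gap. This is the smallest number of switches we know of for polylogarithmic regret. Theorem 3 reduces it to $O(\log\log T)$ on every sample path. In exchange, we need a known margin and an exogenous baseline, and we pay a higher power of $\log T$.

For fully adversarial losses, Dekel et al. (2014) construct a random baseline that hides the better action except at switches. Our lower bound follows that idea with a different process, since theirs hides only gaps that vanish with $T$. Gan (2026) determines the logarithmic factor in their problem by comparing *averages* over dyadic windows around a random switching time. This is the closest precedent for our first policy. We compare *maxima* over such windows, which gives an error probability that is polynomially small, with an exponent independent of the range of the baseline.

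Randomizing the date of an intervention goes back to Edgington (1975). Bojinov et al. (2023) and Hu (2026) design switchback experiments for estimation error rather than regret. Our second policy chooses when to bet that a lull will continue, in the spirit of selective prediction for arbitrary sequences (Drucker 2013, Feige et al. 2017, Qiao and Valiant 2019).

## 3. Problem Formulation

A seller offers one product for $T\ge3$ periods at prices from a finite set $\mathcal P\subset(0,\infty)$. The demand function $d$ belongs to a known class $\Phi$ of functions $\mathcal P\to[d_{\min},d_{\max}]$, where $d_{\min}>0$. For each $d\in\Phi$, the revenue $r_d(p)=p\,d(p)$ has a unique maximizer $p_d^*$. At least two members of $\Phi$ have different optimal prices.

The traffic sequence $\lambda\in[1,\Lambda]^T$ is fixed before the sale. The seller knows $\Lambda>1$ but not $\lambda$. If she offers $P_t$ in period $t$, demand $X_t$ is an independent draw from $F_\mu$, where $\mu=\lambda_td(P_t)$. Here $(F_\mu)_{\mu\ge d_{\min}}$ is a fixed family of distributions with mean $\mu$ and light tails: for some $\sigma,z_0>0$,

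$$\mathbb E_{X\sim F_\mu}\,e^{z(X-\mu)/\mu}\le e^{\sigma^2z^2/2}\qquad\text{for all }|z|\le z_0 .$$

Poisson demand, normal demand with fixed variance, and noiseless demand all qualify. Our bounds hold for every such family.

### 3.1. Pricing Policies

A policy chooses $P_t$ from past demands and private random coins. An *$m$-change policy* changes price at most $m$ times on every sample path. Its regret is

$$\mathrm{Regret}^\pi_{d,\lambda}(T)=\mathbb E\sum_{t=1}^T\lambda_t\big(r_d(p_d^*)-r_d(P_t)\big).$$

The minimax regret is $\mathcal R_m(T,\Lambda)=\inf_\pi\sup_{d,\lambda}\mathrm{Regret}^\pi_{d,\lambda}(T)$, where $\pi$ ranges over $m$-change policies. A *phase* is a maximal run of one price. Phases are numbered from $0$, and *change $k$* is the first period of phase $k$.

### 3.2. Notation and Blocks

Logarithms are natural unless a base is shown. We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Constants $c,C>0$ may depend on $\mathcal P,\Phi,\sigma,z_0$ and may change from line to line. Further dependence is stated where it occurs.

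Both of our policies group the periods into *blocks* of length $w$ and keep one price within a block. For the analysis, draw in advance a table of independent demands $X_t(p)$, with means $\mu_t(p)$, for all periods and prices. Let $Y_s(p)$ be the logarithm of the average of $X_t(p)$ over block $s$, or $0$ if the average is not positive. The seller sees only the value at the offered price, written $Y_s$. Let $\bar\mu_s(p)$ be the block average of $\mu_t(p)$.

The table is *$\epsilon$-accurate* if $|Y_s(p)-\log\bar\mu_s(p)|\le\epsilon$ for all prices and complete blocks.

**Lemma 1.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If $w=\lceil C_\epsilon\Lambda\log T\rceil$ and all means lie in $[d_{\min},\Lambda d_{\max}]$, then the table is $\epsilon$-accurate with probability at least $1-1/T$.*

We always use this $w$. Suppose that, for every accurate table, the expected number of blocks at a suboptimal price is at most $B$, where $B\ge1$. One period costs at most $C\Lambda$, so

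$$\mathrm{Regret}\le C\Lambda(1+wB)\le C\Lambda^2B\log T. \tag{1}$$

Once the table is fixed, only the seller's coins are random.

## 4. Main Results: Upper and Lower Bounds under Arbitrary Traffic

### 4.1. Upper Bound

In this subsection $\Phi=\{d_1,\dots,d_K\}$, with optimal prices $p_1^*,\dots,p_K^*$. Since the level of traffic is unknown, hypotheses must be told apart by ratios.

**Assumption 1.** *For any two different prices $p,p'\in\{p_1^*,\dots,p_K^*\}$, the $K$ numbers $\log\big(d_h(p')/d_h(p)\big)$ are distinct.*

Let $\delta>0$ be the smallest gap between these numbers, over all such pairs of prices. The assumption holds automatically when $K=2$.

After a price change, the seller compares the peak sales in the $2^j$ blocks before it with the peak sales in the $2^j$ blocks after it. Each scale $j$ votes for one hypothesis. The next lemma shows that no bounded sequence can corrupt many scales at a random date.

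**Lemma 2 (Peak Lemma).** *Let $v:\mathbb Z\to\{0,\dots,q\}$, and put*

$$L_j(\tau)=\max_{\tau-2^j<s\le\tau}v_s,\qquad R_j(\tau)=\max_{\tau<s\le\tau+2^j}v_s .$$

*Let $Z(\tau)$ be the number of $j\in\{0,\dots,J-1\}$ with $L_j(\tau)\ne R_j(\tau)$. If $\tau$ is uniform on $2^J$ consecutive integers, then*

$$\mathbb E\,2^{Z(\tau)}\le 4^q\binom{J+1+q}{q}^2 .$$

Set $\epsilon=\delta/8$ and

$$q=\Big\lceil\frac{4\log\Lambda}{\delta}\Big\rceil,\quad G=4^q\binom{\lceil\log_2T\rceil+1+q}{q}^2,\quad g=\lceil\log_2(mG)\rceil,\quad \rho=\lceil\alpha_m\log_2T\rceil .$$

A vote gives one *strike* to each hypothesis other than its winner. If hypothesis $h$ has so far received $Z_{k,h}$ strikes in phase $k$, its current *score* is

$$e_h=\rho+2g+\sum_{k\ge1}(Z_{k,h}-g)^+ .$$

> **Algorithm 1: Policy mPV ($m$-change peak voting)**
>
> Set $\tau_0=0$ and $P^0=p_1^*$. Phase $k$ offers $P^k$ from block $\tau_k+1$ on. For $j=0,1,\dots$, do the following at the end of block $\tau_k+2^j$.
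>
> 1. *Vote.* If $k\ge1$ and $j<x_{k-1}$, compute
> $$\hat\theta=\max_{\tau_k<s\le\tau_k+2^j}Y_s-\max_{\tau_k-2^j<s\le\tau_k}Y_s .$$
> The winner is a hypothesis $h$ for which $\log\big(d_h(P^k)/d_h(P^{k-1})\big)$ is closest to $\hat\theta$. Update the scores.
> 2. *Exit.* If some $h$ has $p_h^*\ne P^k$ and $e_h\le j$, set $h_k=h$ and $x_k=j$. Draw $U_k$ uniformly from $\{1,\dots,2^j\}$. Keep the price for $U_k$ more blocks, with no further votes or exit checks. Then begin phase $k+1$, with $\tau_{k+1}=\tau_k+2^j+U_k$ and $P^{k+1}=p^*_{h_k}$.
>
> Stop when the horizon ends.

**Theorem 1.** *Under Assumption 1, for all $m\ge2$, mPV is an $m$-change policy and*

$$\sup_{d,\lambda}\mathrm{Regret}^{\mathrm{mPV}}_{d,\lambda}(T)\le C\,m^3\Lambda^2G^2\,T^{\alpha_m}\log T,$$

*where $C$ does not depend on $m$, $T$ or $\Lambda$. For fixed $\Lambda$, $G=O(\log^{2q}T)$.*

*Proof Idea of Theorem 1.* A hypothesis with score $e$ is never neglected for more than $2^{e+1}$ blocks in a phase. The Peak Lemma controls $2^e$ for the true hypothesis. Each vote strikes at least one of any two hypotheses, which forces the phases to grow until one outlasts the horizon.

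*Proof of Theorem 1.* **Number of changes.** Suppose that phases $0,\dots,m$ all reach their exit step within the horizon. Let $e_h^k$ be the score of $h$ at the exit step of phase $k$.

Phase $l\ge1$ holds at least $x_{l-1}\wedge x_l$ votes. It therefore raises the sum of the scores of any two hypotheses by at least $(x_{l-1}\wedge x_l)-2g$. Also $h_{k+1}\neq h_k$, because $p^*_{h_{k+1}}\ne P^{k+1}=p^*_{h_k}$. Scores never decrease, so

$$x_k+x_{k+1}\ge e^k_{h_k}+e^k_{h_{k+1}}\ge2\rho+4g+\sum_{l=1}^k\big((x_{l-1}\wedge x_l)-2g\big).$$

Put $y_k=(x_k-2g)/\rho$. Then $y_k\ge1$, and

$$y_k+y_{k+1}\ge S_k:=2+\sum_{l=1}^k(y_{l-1}\wedge y_l)\ge k+2,\qquad 0\le k\le m-1. \tag{2}$$

We claim that $\max_{k\le m}y_k\ge1/\alpha_m$. For $m=2$ this follows from $y_1+y_2\ge3$. For $m\ge3$ there are two cases.

- If $y_k\le y_{k-1}$ for some $k\in\{m-2,m-1\}$, then $S_k=S_{k-1}+y_k$. By (2), $y_{k+1}\ge S_{k-1}\ge m-1$.
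- Otherwise $y_{m-3}<y_{m-2}<y_{m-1}$, and $S_{m-1}=S_{m-3}+y_{m-3}+y_{m-2}\ge2S_{m-3}$. Hence $y_{m-1}+y_m\ge2(m-1)$.

Thus some $x_k$ is at least $2g+\rho/\alpha_m>\log_2T$. This is impossible, since there are at most $T$ blocks. So phase $m$ never exits, whatever the observations.

**Regret.** Let $d_i$ be the true function, and fix an accurate table. Let $u_s$ be the logarithm of the average traffic in block $s$. Put $v_s=\lfloor4u_s/\delta\rfloor\in\{0,\dots,q\}$ for complete blocks, and $v_s=0$ for all other integers $s$.

Consider a vote at scale $j$ in phase $k$. Its two windows lie in phases $k-1$ and $k$. If $i$ is struck, then $\hat\theta$ differs from the prediction of $d_i$ by at least $\delta/2$. Noise accounts for at most $2\epsilon=\delta/4$ of this. The maxima of $u$ over the two windows therefore differ by at least $\delta/4$, and so $L_j(\tau_k)\ne R_j(\tau_k)$. It follows that $Z_{k,i}\le Z(\tau_k)$, where $Z$ is defined with $J=x_{k-1}\le\log_2T$.

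Given $U_0,\dots,U_{k-2}$, the value $x_{k-1}$ is determined, and $\tau_k$ is uniform on $2^{x_{k-1}}$ consecutive integers. Lemma 2 gives

$$\mathbb E\big[2^{(Z(\tau_k)-g)^+}\mid U_0,\dots,U_{k-2}\big]\le1+2^{-g}G\le1+1/m .$$

If phase $k-1$ never exits, take this factor to be $1$. Conditioning successively over the at most $m$ changes shows that the final score satisfies $\mathbb E\,2^{e_i}\le3\cdot2^{\rho+2g}$.

A phase with price other than $p_i^*$ exits no later than step $j=e_i$, so it occupies at most $2^{e_i+1}$ blocks. The expected number of suboptimal blocks is thus at most

$$6(m+1)2^{\rho+2g}\le Cm^3G^2T^{\alpha_m}.$$

Now apply (1). □

**Remark 1.** The range $q$ enters Lemma 2 only through the right side, and not through the base $2$ on the left. This is why the exponent in Theorem 1 does not depend on $\Lambda$ or $\delta$.

### 4.2. Lower Bound

The lower bounds need neither finiteness of $\Phi$ nor Assumption 1. Fix $d_A,d_B\in\Phi$ with different optimal prices, and set

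$$\varphi(p)=\log\frac{d_A(p)}{d_B(p)},\qquad \Gamma=2\max_p|\varphi(p)| .$$

Let $\Delta>0$ be the smallest revenue gap of a suboptimal price under either function. Let $W_h$ count the periods whose price is suboptimal for $h\in\{A,B\}$. Regret under $h$ is at least $\Delta\,\mathbb EW_h$, and every period counts toward $W_A$ or $W_B$. The first period alone gives

$$\mathcal R_m(T,\Lambda)\ge\Delta/2. \tag{3}$$

**Theorem 2.** *Suppose $\log\Lambda\ge12\Gamma$. For each $m$ there is $c>0$, independent of $T$ and $\Lambda$, such that:*

1. *if $m\le1$, then $\mathcal R_m(T,\Lambda)\ge cT$;*
2. *if $m\ge2$, then $\mathcal R_m(T,\Lambda)\ge c\,T^{\alpha_m-8\Gamma m/\log\Lambda}$;*
3. *if $m=3$, then $\mathcal R_m(T,\Lambda)\ge c\sqrt T$.*

*Proof Idea of Theorem 2.* Let traffic jump at random about once every $\ell$ periods. A jump then conceals a given price change with probability of order $1/\ell$, up to a factor $\kappa$ that keeps traffic in range. This remains true however long the seller waited before the change. We couple two traffic paths, one per hypothesis, that produce the same sales. The coupling reacts to the seller's prices, so we compare it with exogenous traffic by a change of measure.

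*Proof of Theorem 2.* Fix an $m$-change policy. We may show the seller the mean demand of each period instead of its realization, since she can simulate the latter with her coins. If a mean is below $d_{\min}$, let her simulate $F_{d_{\min}}$.

For a reference price $a$ chosen below, write

$$\log\lambda_t=\tfrac12\log\Lambda+u_t^A\ \text{ under }A,\qquad \log\lambda_t=\tfrac12\log\Lambda+\varphi(a)+u_t^B\ \text{ under }B .$$

The two hypotheses give the same observation in period $t$ exactly when

$$u_t^B-u_t^A=\psi(P_t),\qquad\text{where }\psi(p):=\varphi(p)-\varphi(a). \tag{4}$$

For part 1, let $a$ be a most likely first price and take $u^A=u^B=0$. When $P_1=a$, the observations agree until the only change, so the whole price paths agree. Hence $\mathbb E_AW_A+\mathbb E_BW_B\ge T/|\mathcal P|$.

For the other parts, (3) lets us assume that $T$ is large in terms of $m$. We first treat part 2 with $m\ge3$. Take

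$$a=p_A^*,\qquad \ell=\lfloor T^{1/(m-1)}\rfloor\ge2m,\qquad H=\ell^{m-2},\qquad \kappa=T^{-8\Gamma/\log\Lambda}.$$

**Step 1: exogenous random traffic.** Let $\mathcal S=\{\varphi(p)-\varphi(p'):p,p'\in\mathcal P\}\subset[-\Gamma,\Gamma]$. The traffic has a current value $u$ and a baseline $\beta$. In period 1, $u$ is uniform on $\mathcal S$ and $\beta=0$. Each later period has one of the following *moves*, where $\gamma\in\mathcal S$:

- *stay* changes nothing;
- *reset* sets $u\leftarrow\beta$;
- *push$(\gamma)$* sets $u\leftarrow u+\gamma$;
- *rebase$(\gamma)$* sets $u\leftarrow\gamma$ and $\beta\leftarrow\gamma$.

Let $\Pi$ be the distribution that gives probability $1/(4\ell)$ to reset, $\kappa/(4\ell|\mathcal S|)$ to each push, and the rest to stay. Under the prior $\mathbb P_B$, the moves are independent draws from $\Pi$. The prior $\mathbb P_A$ is the same with one exception. Until a rebase has occurred, each rebase has probability $1/(4H|\mathcal S|)$, taken from the probability of stay.

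Let $n=\lfloor\log\Lambda/(2\Gamma)\rfloor-2$, so that $n\ge\log\Lambda/(4\Gamma)$. From any state, the next move other than stay is a push with probability at most $\kappa$. The chance of ever seeing $n+1$ pushes with no reset or rebase between them is thus at most $T\kappa^n\le1/T$. Outside this event $|u_t|\le(n+1)\Gamma$ throughout, and the traffic lies in $[1,\Lambda]$. Consequently

$$2\sup_{d,\lambda}\mathrm{Regret}_{d,\lambda}(T)\ge\Delta\big(\mathbb E_AW_A+\mathbb E_BW_B-2\big). \tag{5}$$

**Step 2: a coupling.** Fix the seller's coins. We generate a pair of moves, for $A$ and $B$ in that order, after seeing each price. Start with $u_1^A=0$ and $u_1^B=\psi(P_1)$.

- **(i)** At change $k$, for $1\le k\le m-1$, put $\gamma=\varphi(P_t)-\varphi(P_{t-1})$. If the change is *charged to $A$*, the moves are (push$(-\gamma)$, stay). If it is *charged to $B$*, they are (stay, push$(\gamma)$). Change $m-2$ is charged to $A$ if its new price is $a$. If not, change $m-1$ is charged to $A$. All other changes are charged to $B$.
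- **(ii)** In the other periods of phases $0,\dots,m-2$, both hypotheses receive the same draw from $\Pi$ if the price is $a$. At any other price, both stay.
- **(iii)** At change $m-1$, draw $\xi$ uniformly from $\{1,\dots,\ell\}$. Both stay for the next $\xi-1$ periods. In the following period the moves are (rebase$(-\psi(P_t))$, reset). After that, both receive the same draws from $\Pi$.

These rules preserve (4). In (ii) at price $a$, the two current values are equal and both baselines are zero. After the rebase in (iii), the current values and the baselines both differ by $\psi(P_t)$.

Stop the coupling at the first of the following events:

- **(a)** a phase $k\le m-2$ at price $a$ completes $H$ periods;
- **(b)** a phase $k\le m-2$ at another price completes $\ell$ periods;
- **(c)** phase $m-1$ ends, through the $m$th change or the end of the horizon.

One of them occurs, because $\ell\le H$ and $(m-1)H\le T/2$.

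**Step 3: change of measure.** Let $\omega$ be a stopped history of the coupling, and let $\mathbb Q(\omega)$ be its probability. Let $\omega_h$ consist of its initial value and moves for hypothesis $h$. Reading $\omega_h$ in order determines the observations, the prices, the other hypothesis's moves, and the stopping time. Different histories $\omega$ therefore give disjoint events $\omega_h$ under $\mathbb P_h$. On the event $\omega_h$, the seller posts the same prices as in $\omega$.

We bound $\mathbb P_h(\omega_h)/\mathbb Q(\omega)$ factor by factor.

- The initial value contributes $1/|\mathcal S|$.
- There are at most $2m\ell$ prescribed stays. Each has prior probability at least $1-3/(4\ell)$, so together they contribute at least $e^{-2m}$.
- Common draws from $\Pi$ contribute $1$, except under $A$ before the rebase. There are at most $mH$ such draws, each contributing at least $1-1/(2H)$. Their product is at least $e^{-m}$.
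- Each change charged to $h$ contributes $\kappa/(4\ell|\mathcal S|)$.
- If the delay $\xi$ is reached, its value has probability $1/\ell$ under $\mathbb Q$. The corresponding move contributes $1/4$ for $B$ and $\ell/(4H|\mathcal S|)$ for $A$. If it is not reached, the factor is at least $1$.

Let $n_h$ be the number of changes charged to $h$, and let $I$ be the indicator of event (c). We obtain

$$\frac{\mathbb P_A(\omega_A)}{\mathbb Q(\omega)}\ge c\Big(\frac\kappa\ell\Big)^{n_A}\Big(\frac\ell H\Big)^{I},\qquad \frac{\mathbb P_B(\omega_B)}{\mathbb Q(\omega)}\ge c\Big(\frac\kappa\ell\Big)^{n_B}. \tag{6}$$

**Step 4: every outcome is costly.** In case (a), we have $n_B\le m-3$ and $W_B\ge H=\ell^{m-2}$. In case (b), we have $n_A=0$ and $W_A\ge\ell$.

In case (c), $n_A=1$ and $n_B=m-2$, so both ratios in (6) are at least $c\kappa^m/H$. Since no change can follow the $m$th, $\omega$ determines the entire price path. On this path $W_A+W_B\ge T\ge H\ell$.

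In each case, $\omega$ contributes at least $c\kappa^m\ell\,\mathbb Q(\omega)$ to $\mathbb E_AW_A+\mathbb E_BW_B$. Summing over $\omega$ and averaging over the coins gives

$$\mathbb E_AW_A+\mathbb E_BW_B\ge c\kappa^m\ell .$$

Together with (5), and with (3) to absorb the additive constant, this proves part 2 for $m\ge3$.

**The case $m=2$.** Take $\ell=\lfloor T^{1/3}\rfloor$ and $H=\ell^2$. Let $a$ be a most likely first price, and name the hypotheses so that $a\ne p_B^*$. Use only the coins for which $P_1=a$, which have probability at least $1/|\mathcal P|$. Run the same coupling, with change 1 charged to $B$. Inequalities (5) and (6) still hold, and case (b) cannot occur.

In case (a), $n_B=0$ and $W_B\ge H$. In case (c), both ratios are at least $c\kappa/\ell$, and $W_A+W_B\ge T\ge H\ell$. Hence $\mathbb E_AW_A+\mathbb E_BW_B\ge c\kappa H$, as required.

**Part 3.** Take $a=p_A^*$ and $\ell=H=\lfloor\sqrt T\rfloor$. Use the same simpler prior for both hypotheses. The initial value is uniform on $\mathcal S$. With probability $1/2$ there is a single push, uniform on $\mathcal S$, at a period uniform on $\{2,\dots,2\ell\}$. All other moves are stays, so the traffic is always in range.

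Keep rule (i), and replace all moves in (ii) and (iii) by stays. Each hypothesis is charged at most once, and by period $2\ell$. Its likelihood ratio is at least $c$ if it is uncharged and at least $c/\ell$ if it is charged. Hypothesis $B$ is uncharged in case (a), and $A$ is uncharged in case (b). The three cases give $\mathbb E_AW_A+\mathbb E_BW_B\ge c\min\{\ell,T/\ell\}$. □

**Corollary 1.** *Let $\Phi$ be finite and satisfy Assumption 1, and fix $m\ge2$. If $\Lambda_T\to\infty$ and $\Lambda_T=T^{o(1)}$, then*

$$\mathcal R_m(T,\Lambda_T)=T^{\alpha_m+o(1)}.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, put $J=\lceil\log_2T\rceil$. We have $q=o(J)$ and $\binom{J+1+q}{q}\le\big(e(J+1+q)/q\big)^q$, so $G=T^{o(1)}$. Apply Theorem 1. □

### 4.3. A Slowly Growing Number of Price Changes

We now fix $\Lambda$ and allow more changes. The seller can then exploit the fact that traffic has a floor. If she tests a rival price during a lull and it earns little, the rival can be better only if traffic fell into a deeper lull at that very moment. There are only boundedly many depths, so at some depth the next one is much rarer.

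This argument works in a wider model, in which the demand curve may also change shape.

**Assumption 2.** *The means $\mu_t(p)\in[d_{\min},\Lambda d_{\max}]$ are fixed in advance. For a known $\delta>0$ and an unknown price $p^*$, we have $p^*\mu_t(p^*)\ge e^{\delta}p\,\mu_t(p)$ for all $t$ and all $p\ne p^*$.*

Regret is measured against $p^*$. Every finite class $\Phi$ in Section 3 satisfies Assumption 2 for some $\delta$, whether or not Assumption 1 holds.

**Theorem 3.** *Under Assumption 2 there is a constant $C$, depending only on $\mathcal P,d_{\min},d_{\max},\Lambda,\delta,\sigma,z_0$, with the following property. For every $T$ and every $\zeta\in[1/\log T,1]$, some policy makes at most $C\log(2/\zeta)$ price changes and has regret at most $C\,T^\zeta(\log T)^C$. In particular, $O(\log\log T)$ changes suffice for polylogarithmic regret.*

Take $\epsilon=\delta/4$ and $\eta=\delta/2$. Write $V_s(p)=Y_s(p)+\log p$ for the log revenue in block $s$. On an accurate table,

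$$V_s(p^*)\ge V_s(p)+\eta\qquad\text{for all complete blocks }s\text{ and all }p\neq p^*. \tag{7}$$

Put $\theta_j=\theta_0-j\eta$. Choose constants $\theta_0$ and $q\ge1$ so that $\theta_q<V_s(p)\le\theta_0$ on every accurate table.

The policy consists of a sequence of *duels* between an incumbent price $a$ and a rival $b$.

> **Algorithm 2: Duel$(a,b,M,N)$**, for integers $M\ge2$ and $N\ge2qM^q$
>
> Put $D_j=M^{q-j}$, $N_j=N^{q-j}$ and $n=3N^q$. The duel occupies $n+D_1$ blocks, numbered from 1. For each depth $j=0,\dots,q-1$, run the following in parallel.
>
> 1. Draw $U_j$ uniformly from $(0,1)$, independently.
> 2. After block $s$, let the *age* $A_j(s)$ be the number of consecutive blocks of the duel, ending at $s$, that had price $a$ and log revenue at most $\theta_j$. Set
> $$\pi_j(s)=N_j^{-1}\,n^{-2(1-A_j(s)/D_j)^+}.$$
> 3. At the first $s\le n$ with $\sum_{s'\le s}\pi_j(s')\ge U_j$, if there is one, start *test $j$*. It occupies blocks $s+1,\dots,s+D_{j+1}$. The test *rebounds* if the log revenue exceeds $\theta_j$ in any of them.
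>
> Offer $b$ whenever some test is running, and $a$ otherwise. At the end, $a$ loses if some test rebounded. Otherwise $b$ loses.

A duel makes at most $2q$ price changes and offers $b$ in at most $qM^{q-1}$ blocks.

**Lemma 3 (Duel Lemma).** *Fix a table with $\theta_q<V_s(a)\le\theta_0$ throughout the duel.*

1. *If $V_s(a)\ge V_s(b)$ for all $s$, then $a$ loses with probability at most $25q(\log n)/M$.*
2. *If $V_s(b)\ge V_s(a)+\eta$ for all $s$, then $b$ loses with probability at most $2/N$.*

The second error bound improves with the time spent at the *incumbent* price, even when the time spent at the rival stays fixed.

*Proof Idea of Theorem 3.* Each price carries an index that records the evidence against it. Losing a duel multiplies the logarithm of the index by a constant. By Lemma 3, the optimal price loses rarely enough to pay for these increases.

*Proof of Theorem 3.* Let $\bar q=q(q+1)$. Give each price $p$ an index $M_p$, initially equal to

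$$M_0=\Big\lceil\max\big\{T^{\zeta/\bar q},\ (25q\,2^{\bar q}\log^2T)^2\big\}\Big\rceil .$$

In each round, let $a$ and $b$ have the smallest and second smallest indices. Run Duel$(a,b,M_a,M_b^{q+1})$, and replace the loser's index $M$ by $\lceil M^{1+1/(2\bar q)}\rceil$. Repeat until the horizon ends. The parameters are admissible because $M_b\ge M_a\ge2q$.

**Number of changes.** In a completed duel, $M_a\le M_b\le n\le T$. After $k$ losses, an index satisfies

$$\log M_p\ge\Big(1+\frac1{2\bar q}\Big)^k\frac{\zeta}{\bar q}\log T .$$

Each price therefore loses at most $C\log(2/\zeta)$ duels. So there are at most $k_0=C\log(2/\zeta)$ rounds, including an unfinished one. Each round uses at most $2q+1$ changes.

**Regret.** Fix an accurate table. Let $M_*$ be the index of $p^*$ at the start of a round. If $p^*=a$, the round has at most $qM_*^{q-1}\le M_*^{\bar q}$ suboptimal blocks. Otherwise $M_b\le M_*$, and the whole round lasts at most $4M_*^{\bar q}$ blocks.

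By (7) and Lemma 3, the conditional probability that $p^*$ loses a completed duel is at most $25q(\log T)/M_*$. A loss multiplies $M_*^{\bar q}$ by at most $2^{\bar q}M_*^{1/2}$. One round thus multiplies $M_*^{\bar q}$, in conditional expectation, by at most

$$1+25q\,2^{\bar q}(\log T)\,M_*^{-1/2}\le1+1/\log T .$$

Since $k_0\le C\log T$, we have $\mathbb EM_*^{\bar q}\le CM_0^{\bar q}$ in every round. The expected number of suboptimal blocks is at most $Ck_0M_0^{\bar q}\le CT^\zeta(\log T)^{4\bar q+1}$. Apply (1). □

The number of changes in Theorem 3 has the best possible order, already in the model of Section 3. We use $d_A,d_B,\varphi,\Gamma,\Delta$ from Section 4.2.

**Theorem 4.** *If $\log\Lambda\ge\Gamma$, then for all $m$ and $T$,*

$$\mathcal R_m(T,\Lambda)\ge\frac{\Delta}{16|\mathcal P|^m}\,T^{1/\nu_m},\qquad \nu_m=2^{\lfloor m/2\rfloor+2}.$$

*Hence regret $O(T^\zeta)$ with a fixed budget requires $m\ge2\log_2(1/\zeta)-4$. Polylogarithmic regret requires $m\ge(2-o(1))\log_2\log T$.*

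*Proof of Theorem 4.* Run the policy under $d_A$ with constant traffic $\sqrt\Lambda$. For a deterministic price path $p_1,\dots,p_t$, define its *mimicking traffic* by $\lambda_s=\sqrt\Lambda\,e^{\varphi(p_s)}\in[1,\Lambda]$ for $s\le t$, continued by $\sqrt\Lambda$. Under $d_B$ with this traffic, the demand distributions along the path are the same as under $d_A$. The policy therefore follows the path with the same probability in both environments.

By (3), we may assume $T^{1/\nu_m}\ge2$. Let $\ell=\lfloor T^{1/\nu_m}/2\rfloor$. Give phase $k$ the *allowance* $n_k=\ell\prod_{j<k}n_j$ if its price is $p_A^*$, and $n_k=\ell$ otherwise.

We have $\ell\prod_{j<k}n_j=\ell^{E_k}$, where $E_0=1$, a phase at $p_A^*$ doubles $E_k$, and any other phase adds one. No two consecutive phases use $p_A^*$, so $E_{k+2}+2\le2(E_k+2)$. As $E_1=2$, this gives $E_k\le\nu_m$ for $k\le m$. The allowances thus sum to at most $(m+1)\ell^{\nu_m}\le T$, and some phase completes its allowance. Consider the first one that does.

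If its price differs from $p_A^*$ with probability at least $1/2$, the regret under $d_A$ is at least $\Delta\ell/2$.

Otherwise, there are at most $2|\mathcal P|^m$ choices for its number $k$ and the preceding prices. For each choice, there are at most $\prod_{j<k}n_j$ possibilities for the preceding phase lengths. So some deterministic path that ends with $n_k$ periods at $p_A^*$ has probability at least $\big(4|\mathcal P|^m\prod_{j<k}n_j\big)^{-1}$. Under $d_B$ with the mimicking traffic, the regret is at least $\Delta\ell/(4|\mathcal P|^m)$. Since $\ell\ge T^{1/\nu_m}/4$, the bound follows.

The claim for fixed budgets follows from $\nu_m\ge1/\zeta$. For the last claim, we may assume $m\le2\log_2\log T$. Then $|\mathcal P|^m$ is polylogarithmic, so polylogarithmic regret forces $\nu_m\ge c\log T/\log\log T$. □

### 4.4. Discussion on Random Timing

Both policies can produce a very large number of price paths. This is unavoidable.

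**Proposition 1.** *Suppose $\log\Lambda\ge\Gamma$. A policy that can produce at most $L$ different price paths has worst-case regret at least $\Delta T/(2L)$.*

*Proof.* Under $d_A$ with traffic $\sqrt\Lambda$, some path has probability at least $1/L$. It has the same probability under $d_B$ with its mimicking traffic. On this path, $W_A+W_B\ge T$. □

The policy mPC of Cheung et al. (2017) has at most $K^m$ paths, so its regret under arbitrary traffic is linear for each fixed $m$. A policy that can change price only on $k$ predetermined dates has at most $|\mathcal P|^{k+1}$ paths. Even if it randomizes its prices, it needs $k=\Omega(\log T)$ dates to reach regret $T^{0.99}$. Under Assumption 1, two randomly timed changes already do better.

## 5. Conclusion

A few price changes suffice to learn demand under arbitrary bounded, exogenous time effects, provided that their dates are random. For finite hypothesis sets satisfying Assumption 1, the regret exponents are $2/3$ with two changes and $1/(m-1)$ with $m\ge3$. They are exact when the range of traffic grows without bound but subpolynomially. For a fixed, sufficiently large range and a known revenue margin, polylogarithmic regret takes $\Theta(\log\log T)$ changes.

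Some questions remain. For fixed large $\Lambda$, our bounds identify the exact exponent only for $m\le1$ and $m=3$. The lower bounds assume a finite price list. The powers of $\log T$ in the upper bounds grow with $(\log\Lambda)/\delta$, so the guarantees are asymptotic, and we have not tested the policies on data.

## Appendix A: Proofs of the Lemmas

### A.1. Proof of Lemma 1

Fix a price and a complete block. Let $\mu_{\max}=\Lambda d_{\max}$, and let $S\ge wd_{\min}$ be the sum of the means in the block. Since $\sum_t\mu_t^2\le\mu_{\max}S$, for $|z|\le z_0$ we have

$$\mathbb E\exp\Big(\frac z{\mu_{\max}}\sum_t(X_t-\mu_t)\Big)\le\exp\Big(\frac{\sigma^2z^2S}{2\mu_{\max}}\Big).$$

Put $\epsilon'=1-e^{-\epsilon}$ and $z=z_0\wedge(\epsilon'/\sigma^2)$. Markov's inequality, applied to both tails, gives

$$\mathbb P\Big(\Big|\sum_tX_t-S\Big|>\epsilon'S\Big)\le2\exp\Big(-\frac{z\epsilon'S}{2\mu_{\max}}\Big)\le2\exp\Big(-\frac{z\epsilon' d_{\min}}{2d_{\max}}\cdot\frac w\Lambda\Big).$$

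Outside this event, $\sum_tX_t/S\in[e^{-\epsilon},e^\epsilon]$. Take a union bound over at most $|\mathcal P|T$ pairs, and choose $C_\epsilon$ large. □

### A.2. Proof of Lemma 2

The *profile* of $\tau$ is the sequence $(L_j(\tau),R_j(\tau))_{0\le j\le J}$. Both coordinates are nondecreasing in $j$, so there are at most $\binom{J+1+q}{q}^2$ profiles. Fix a profile $(L_j,R_j)_j$. It determines $Z$. Let $\mathcal T$ be the set of integers with this profile.

Call a scale $j<J$ *blocked* if $L_j\ne R_j$ and $(L_{j+1},R_{j+1})=(L_j,R_j)$. The profile changes at most $2q$ times, so at least $Z-2q$ scales are blocked.

If $j$ is blocked, no two points $\tau<\tau'$ of $\mathcal T$ satisfy $2^j\le\tau'-\tau<2^{j+1}$. For such points we would have

$$(\tau,\tau+2^j]\subset(\tau'-2^{j+1},\tau'],\qquad(\tau'-2^j,\tau']\subset(\tau,\tau+2^{j+1}].$$

The first inclusion gives $R_j\le L_{j+1}=L_j$, and the second gives $L_j\le R_{j+1}=R_j$. This contradicts $L_j\ne R_j$.

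Let $n_j$ be the largest number of points of $\mathcal T$ among $2^j$ consecutive integers. Then $n_0\le1$ and $n_{j+1}\le2n_j$. If $j$ is blocked, the points of $\mathcal T$ among $2^{j+1}$ consecutive integers are pairwise less than $2^j$ apart, so $n_{j+1}\le n_j$. Therefore $n_J\le2^{J-Z+2q}$.

The profile thus has probability at most $2^{2q-Z}$, and it contributes at most $4^q$ to $\mathbb E\,2^{Z(\tau)}$. Sum over the profiles. □

### A.3. Proof of Lemma 3

Fix a depth $j$ and the variables $U_{j'}$ for $j'\ne j$. The *reference run* is the duel with test $j$ suppressed. Its ages $A(s)$ and weights $\pi(s)$ at depth $j$ are deterministic, and the actual run agrees with it until test $j$ starts.

Let $s^*$ be the first block at which the cumulative reference weight reaches $1$, or $s^*=n$ if this does not happen by block $n$. Test $j$ can start only after a block $s\le s^*$, and it starts right after $s$ with probability at most $\pi(s)$. Moreover, $\pi(s)\le1/N_j$ and $\sum_{s\le s^*}\pi(s)\le2$.

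**Part 1.** Write $D=D_{j+1}$, so that $D_j=MD$. Call $s\le s^*$ *exposed* if $A(s')=0$ for some $s'\in(s,s+D]$.

If test $j$ starts after $s$ and rebounds, then $V_{s'}(a)\ge V_{s'}(b)>\theta_j$ for some $s'\in(s,s+D]$. Whichever price the reference run offers at $s'$, its age there is zero. So $s$ is exposed, and it suffices to bound the total weight of exposed blocks.

Let $k=\lfloor M/(2\log n)\rfloor$. If $k=0$, the claimed bound exceeds $1$. Assume $k\ge1$, so that $k\ge M/(4\log n)$.

A block with $A(s)<kD$ has $\pi(s)\le n^{-2+2k/M}\le e\,n^{-2}$. All such blocks together weigh at most $e/n$.

To each exposed block $s$ with $A(s)\ge kD$, assign the $k$ blocks $s-iD$, for $0\le i<k$. They lie in the same maximal run of positive ages as $s$, and their ages are $A(s)-iD$. Hence

$$\pi(s-iD)\ge n^{-2i/M}\pi(s)\ge\pi(s)/e .$$

The exposed blocks of one run lie among its last $D$ blocks, so no block is assigned twice. All assigned blocks are at most $s^*$, so their total weight is at most $2$. The exposed blocks with $A(s)\ge kD$ therefore weigh at most $2e/k$.

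Thus test $j$ rebounds with probability at most $2e/k+e/n\le25(\log n)/M$. A union bound over the $q$ depths proves part 1.

**Part 2.** For $0\le j\le q$, define

$$\mathcal F_j=\big\{s\in\{D_j,\dots,n+D_1\}:\ V_{s'}(a)\le\theta_j\text{ for all }s'\in(s-D_j,s]\big\}.$$

These sets depend only on the table. We have $|\mathcal F_0|\ge n-D_0\ge2N_0$ and $\mathcal F_q=\emptyset$. So some $j<q$ satisfies

$$|\mathcal F_j|\ge2N_j\qquad\text{and}\qquad|\mathcal F_{j+1}|<2N_{j+1}.$$

Consider the reference run for this $j$. A block $s\in\mathcal F_j$ has $A(s)\ge D_j$ unless another test meets $(s-D_j,s]$. Each of the other $q-1$ tests affects at most $D_1+D_j\le2M^q$ values of $s$. At most $D_1$ elements of $\mathcal F_j$ exceed $n$. Altogether at most $2qM^q\le N\le N_j$ elements are lost.

At least $N_j$ blocks $s\le n$ therefore have weight $1/N_j$, and test $j$ is certain to start. Suppose it starts after $s$ and does not rebound. Then

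$$V_{s'}(a)\le V_{s'}(b)-\eta\le\theta_{j+1}\qquad\text{for }s<s'\le s+D_{j+1},$$

so $s+D_{j+1}\in\mathcal F_{j+1}$. This has probability at most $|\mathcal F_{j+1}|/N_j\le2/N$. The rival $b$ can lose only in this event. □

## References

Amir, I., Azov, G., Koren, T., and Livni, R. (2022). Better best of both worlds bounds for bandits with switching costs. arXiv:2206.03098.

Bojinov, I., Simchi-Levi, D., and Zhao, J. (2023). Design and analysis of switchback experiments. *Management Science*, 69(7).

Broder, J. (2011). *Online Algorithms for Revenue Management*. PhD thesis, Cornell University.

Chen, B. and Chao, X. (2019). Parametric demand learning with limited price explorations in a backlog stochastic inventory system. *IISE Transactions*, 51(6).

Cheung, W. C., Simchi-Levi, D., and Wang, H. (2017). Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 65(6):1722–1731.

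Dekel, O., Ding, J., Koren, T., and Peres, Y. (2014). Bandits with switching costs: $T^{2/3}$ regret. In *Proceedings of STOC*.

den Boer, A. V. (2015). Tracking the market: Dynamic pricing and learning in a changing environment. *European Journal of Operational Research*, 247(3).

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3).

Edgington, E. S. (1975). Randomization tests for one-subject operant experiments. *The Journal of Psychology*, 90.

Feige, U., Koren, T., and Tennenholtz, M. (2017). Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46(1).

Gan, C. (2026). Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

Keskin, N. B. and Zeevi, A. (2017). Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research*, 42(2).

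Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. In *Proceedings of ICML*.

Qiao, M. and Valiant, G. (2019). A theory of selective prediction. In *Proceedings of COLT*.

Rouyer, C., Seldin, Y., and Cesa-Bianchi, N. (2021). An algorithm for stochastic and adversarial bandits with switching costs. arXiv:2102.09864.

Simchi-Levi, D. and Xu, Y. (2023). Phase transitions in bandits with switching constraints. *Management Science*, 69(12).
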